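# A Proximal Smoothing Newton Method for Weighted Complementarity Problems That Are Monotone Only on Average over Planes

Claude

*Autonomous unpublished manuscript*

**Abstract—Liu, Zhang and Chen analyze a smoothing Newton method for the nonlinear weighted complementarity problem. They assume that the form $\langle\Delta x,\Delta s\rangle$ is nonnegative on the kernel of the constraint Jacobian. We obtain their conclusions, for a modified method, when this form only has nonnegative trace on two-dimensional planes, provided that it is bounded below and the rank conditions hold uniformly. Such problems can have several isolated solutions, singular Newton matrices and spurious local minima of the residual. They need not satisfy the $P_0$ or the Minty condition. Either the method escapes to infinity, or every accumulation point of its outer iterates is a solution. Convergence is quadratic at a nonsingular accumulation point near which the constraint Jacobian is Lipschitz. Under an additional coercivity condition, the iterates are bounded and the number of subproblems is polynomial in the inverse accuracy and the problem constants. The proof constructs a hidden potential for vector fields whose flow contracts areas.**

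**Index Terms—weighted complementarity problem, nonmonotone problem, smoothing Newton algorithm, area contraction, convergence analysis.**

## I. Introduction

Let $G:R^{2n+m}\to R^{n+m}$ be continuously differentiable and let $w\in R^n_+$. The weighted complementarity problem (WCP) asks for $z=(x,s,y)\in R^n\times R^n\times R^m$ with

$$x\ge0,\quad s\ge0,\quad G(x,s,y)=0,\quad xs=w,\tag{1}$$

where $xs$ is the componentwise product. The choice $w=0$, $G=F(x)-s$ gives the nonlinear complementarity problem, and an affine $G$ gives the linear WCP.

Potra introduced the WCP and gave interior-point methods for its monotone and sufficient linear versions [1, 2]. For nonlinear $G$, Liu, Zhang and Chen [3] study a smoothing Newton method under the monotonicity condition

$$G'(z)(\Delta x,\Delta s,\Delta y)=0\ \Longrightarrow\ \langle\Delta x,\Delta s\rangle\ge0\tag{2}$$

and a rank condition. Their main result [3, Theorems 4 and 5] states that accumulation points are solutions, and that convergence is quadratic under nonsingularity. Also in the monotone setting, Tang and Zhang [4] weaken the nonsingularity hypothesis, and Tang, Zhou and Zhang [5] obtain a cubic rate. For $w=0$, the global theory extends to $P_0$ maps [6, 7]. Recent iteration bounds cover symmetric cone programs [8] and sufficient linear problems [9]. In all these classes the Newton matrix is nonsingular for positive values of the smoothing or barrier parameter.

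Less is known when that matrix can be singular. Billups [10] escapes local minima of the residual by proximal perturbations, assuming pseudomonotonicity at a solution. This is a Minty condition, and under such a condition Anagnostides, Farina, Sandholm and Zhang [11] solve variational inequalities in polynomial time. Probability-one homotopies [12] need no monotonicity, but they carry no polynomial bound. General fixed-point problems require exponentially many evaluations [13].

We replace (2) by its average over pairs of orthonormal directions. One direction of negative sign is then allowed at each point. It may vary with the point, and the algorithm need not know it. The results are as follows.

1) The conclusions of [3] hold for a modified method under the averaged condition, together with a known lower bound on the form and uniform rank conditions (Assumption 2; Theorems 4 and 5). With the proximal term switched off, the same theorems cover the hypothesis of [3] without additions.
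2) If a coercivity condition also holds (Assumption 3), the iterates are bounded from every starting point. Residual $\eta$ is reached after $O(\eta^{-6})$ subproblems, and after $O(\eta^{-12})$ linear systems if $G'$ is Lipschitz. The constants are polynomial in $n$ and the data bounds (Theorem 6).
3) The main tool is a decomposition $\nabla V=(I-Q)\Phi$, with $Q$ skew-symmetric and explicitly bounded, for Lipschitz $C^1$ fields $\Phi$ whose flow contracts areas at a uniform rate (Theorem 3). The function $V$ appears only in the analysis.

Area contraction is a classical idea in differential equations. Smith [14] and Li and Muldowney [15] use it to prove, qualitatively, that bounded trajectories converge to equilibria. The idea of shrinking a surface that spans a loop comes from that literature. For linear fields, a decomposition of the above kind is due to Kwon, Ao and Thouless [16]. To our knowledge, the nonlinear decomposition with its bound and its use for complementarity problems are new. The algorithm combines the Newton equation of Qi, Sun and Zhou [6], the reference value of Grippo, Lampariello and Lucidi [17], and the proximal strategy of [10].

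Section II sets up the smoothing and the assumptions. Section III states the method, and Section IV proves its convergence. Section V gives examples, and Section VI concludes.

## II. Preliminaries

Norms are Euclidean unless indicated, and $x_-=\max\{-x,0\}$. For $a,b\in R^n$ we use the smoothed Fischer–Burmeister function

$$\phi_i(\varepsilon,a,b)=a_i+b_i-\sqrt{a_i^2+b_i^2+2w_i+2\varepsilon^2}.$$

(The coefficient of the weight is printed as $4$ in [3, (4)]. That choice leads to $xs=2w$, so we read it as $2$.) For $v=(\varepsilon,z)$ put

$$p=x+\varepsilon s,\qquad r=s+\varepsilon p,\qquad M(v)=\begin{pmatrix}\varepsilon\\ G(z)\\ \phi(\varepsilon,p+\varepsilon r,r)\end{pmatrix}.\tag{3}$$

For fixed $\varepsilon>0$ define

$$\sigma_i(p)=\frac{\sqrt{p_i^2+4\varepsilon(w_i+\varepsilon^2)}-p_i}{2\varepsilon},\qquad u(p)=p+\varepsilon\sigma(p).$$

**Lemma 1.** The map $M$ is locally Lipschitz, and it is $C^1$ where $\varepsilon>0$. It vanishes exactly when $\varepsilon=0$ and $z$ solves (1). For $\varepsilon\in(0,1]$:

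1) $u>0$, $\sigma>0$ and $u_i\sigma_i=w_i+\varepsilon^2$.
2) $D(p)=-\sigma'(p)$ is diagonal with entries in $(0,1/\varepsilon)$, and $D$ is Lipschitz with constant $\varepsilon^{-5/2}$.
3) $\|\phi(\varepsilon,p+\varepsilon r,r)\|\le4\|r-\sigma(p)\|$.

*Proof.* The regularity claims are clear. Squaring shows that $\phi_i=0$ if and only if $a_i,b_i\ge0$ and $a_ib_i=w_i+\varepsilon^2$. This identifies the zeros of $M$.

Parts 1) and 2) follow by direct calculation. In particular, $|\sigma_i''|\le\frac14\varepsilon^{-3/2}(w_i+\varepsilon^2)^{-1/2}$. By 1), the left side of 3) vanishes at $r=\sigma(p)$. Since the partial derivatives of $\phi_i$ in $a_i$ and $b_i$ lie in $[0,2]$, part 3) follows. ∎

Write $\Delta=(\Delta x,\Delta s,\Delta y)$ and $T(z)=\ker G'(z)$. The hypothesis of [3] is the following.

**Assumption 1.** For every $z$, $\operatorname{Rank}G'_y(z)=m$ and $\langle\Delta x,\Delta s\rangle\ge0$ on $T(z)$.

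Our replacement is as follows.

**Assumption 2.** There are $\gamma,\ell>0$ such that, for every $z$:

(a) Each $g\in R^{n+m}$ equals $G'(z)\Delta$ for some $\Delta$ with $\|\Delta\|\le\gamma\|g\|$. Moreover, $\|\Delta y\|\le\gamma(\|\Delta x\|+\|\Delta s\|)$ on $T(z)$.

(b) $\langle\Delta x,\Delta s\rangle\ge-\ell\|\Delta x\|^2$ on $T(z)$.

(c) If $\Delta^1,\Delta^2\in T(z)$ and $\Delta x^1,\Delta x^2$ are orthonormal, then

$$\langle\Delta x^1,\Delta s^1\rangle+\langle\Delta x^2,\Delta s^2\rangle\ge0.\tag{4}$$

Assumption 1 implies (b) and (c). Part (a) is a uniform version of the rank properties that Assumption 1 gives at each point. It is automatic for $G=F(x)-s$, and for affine $G$ satisfying Assumption 1.

For $G=F(x)-s$, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the symmetric part of $F'(x)$. Assumption 1 requires $\lambda_1\ge0$. Assumption 2 requires only $\lambda_1\ge-\ell$ and $\lambda_1+\lambda_2\ge0$.

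The next condition is used only for boundedness and complexity.

**Assumption 3.** There are vectors $\bar x,\bar s>0$ and constants $c,\ell\ge0$ such that

$$G(z)=0\ \Longrightarrow\ \langle x-\bar x,s-\bar s\rangle\ge-c-\ell\|x_-\|^2.$$

The change of variables $(x,s)\mapsto(tx,s/t)$ preserves the form of (1) and all three assumptions. It changes $\gamma$, $\bar x$ and $\bar s$, and it replaces $\ell$ by $\ell/t^2$. **Whenever Assumption 2 or 3 is used, we suppose that the problem has been scaled so that $\ell=1/4$.** An upper bound on $\ell$ is the only problem constant the method needs.

We use Hadamard's theorem [18, 5.3.10] in the following form. If a $C^1$ map of $R^N$ into itself has a nonsingular Jacobian everywhere, with inverse of norm at most $C$, then the map is a diffeomorphism onto $R^N$ and its inverse is $C$-Lipschitz.

**Lemma 2.** Let Assumption 2 hold, let $\varepsilon\in(0,1]$, and put $\Gamma=6(1+\gamma)^2$. For $\Delta\in T(z)$ and $\Delta p=\Delta x+\varepsilon\Delta s$,

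$$\|\Delta x\|\le\sqrt2\,\|\Delta p\|,\qquad\|\Delta s\|\le\|\Delta p\|/\varepsilon.\tag{5}$$

The map $\Theta_\varepsilon(z)=(G(z),x+\varepsilon s)$ is a diffeomorphism of $R^{2n+m}$, and $\|\Theta_\varepsilon'(z)^{-1}\|\le\Gamma/\varepsilon$.

*Proof.* By (b), $\|\Delta p\|^2\ge\frac12\|\Delta x\|^2+\varepsilon^2\|\Delta s\|^2$, which gives (5). With (a), it follows that $\|\Delta\|\le3(1+\gamma)\|\Delta p\|/\varepsilon$ on $T(z)$.

Now let $\Delta$ be arbitrary and let $g=G'(z)\Delta$. By (a), $\Delta$ differs from a vector of $T(z)$ by at most $\gamma\|g\|$. Hence

$$\|\Delta\|\le\gamma\|g\|+\frac{3(1+\gamma)}{\varepsilon}\big(\|\Delta p\|+2\gamma\|g\|\big)\le\frac\Gamma\varepsilon\|(g,\Delta p)\|.$$

Hadamard's theorem completes the proof. ∎

Let $S(p)$ be the $s$-component of $\Theta_\varepsilon^{-1}(0,p)$. This is the Yosida parametrization of the manifold $G=0$. On that manifold, the smoothed complementarity equation $r=\sigma(p)$ reads $\Phi(p)=0$, where

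$$\Phi(p)=S(p)+\varepsilon p-\sigma(p).$$

For a $C^1$ field $\Phi$ and orthonormal vectors $a^1,a^2$, write

$$\chi=\langle\Phi'a^1,a^1\rangle+\langle\Phi'a^2,a^2\rangle,\qquad\omega=\langle\Phi'a^1,a^2\rangle-\langle\Phi'a^2,a^1\rangle.$$

Both $\chi$ and $|\omega|$ depend only on the point and on the plane spanned by $a^1,a^2$.

**Lemma 3.** Let Assumption 2 hold and let $\varepsilon\in(0,1]$. Then $\|\Phi'\|\le3/\varepsilon$. At every point and for every plane,

$$\chi\ge\varepsilon,\qquad|\omega|\le\chi/\varepsilon.$$

*Proof.* We have $\Phi'=S'+\varepsilon I+D$. The norm bound follows from (5) and Lemma 1.

Lift $a^i$ to the tangent vector $\Delta^i=(\Theta_\varepsilon')^{-1}(0,a^i)$. Then $\Delta s^i=S'a^i$ and $\Delta x^i=a^i-\varepsilon\Delta s^i$. Choose the orthonormal basis of the plane so that the Gram matrix of $\Delta x^1,\Delta x^2$ is diagonal, and so that the norms $n_i=\|\Delta x^i\|$ satisfy $n_1\ge n_2$. We claim that

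$$\sum_{i=1}^2\langle\Delta x^i,\Delta s^i\rangle\ge-\tfrac14(n_1^2-n_2^2).\tag{6}$$

If $n_2=0$, this is (b). Otherwise put $\alpha_i=\langle\Delta x^i,\Delta s^i\rangle/n_i^2$. The sum equals $(n_1^2-n_2^2)\alpha_1+n_2^2(\alpha_1+\alpha_2)$, and (6) follows from (b) and (c).

Let $t=(\|\Delta s^1\|^2+\|\Delta s^2\|^2)^{1/2}$. Since $|n_i-1|\le\varepsilon\|\Delta s^i\|$, we have $n_1-n_2\le\sqrt2\,\varepsilon t$. By (5), $n_1+n_2\le2\sqrt2$. So the right side of (6) is at least $-\varepsilon t$, and

$$\chi\ge\sum_{i=1}^2\langle\Delta x^i+\varepsilon\Delta s^i,\Delta s^i\rangle+2\varepsilon\ge\varepsilon(t^2-t+2)\ge\varepsilon\max\{1,\sqrt2\,t\}.$$

Since $\varepsilon I+D$ is symmetric, $|\omega|\le\|\Delta s^1\|+\|\Delta s^2\|\le\sqrt2\,t$. ∎

The matrix $M'(v)$ can be singular under Assumption 2. We therefore also use a proximal system with center $\hat p\in R^n$ and parameter $\rho\ge0$:

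$$H(z)=\begin{pmatrix}G(z)\\ r-\sigma(p)+\rho(p-\hat p)\end{pmatrix}.\tag{7}$$

We treat two cases together.

- **Case I:** Assumption 1 holds and $\rho=0$.
- **Case II:** Assumption 2 holds and $\rho=12/\varepsilon^2$.

Case I is the setting of [3] and needs only standard arguments. The new content lies in Case II.

**Theorem 1.** Let $\varepsilon\in(0,1]$. In both cases $H'(z)$ is nonsingular for every $z$. In Case II, $\|H'(z)^{-1}\|\le3\Gamma^2/\varepsilon$, and $\|H\|$ has bounded level sets.

*Proof.* Write $H'(z)\Delta=(g,h)$, so that $h=\Delta s+((\varepsilon+\rho)I+D)\Delta p$.

In Case I, suppose that $g=0$ and $h=0$. Then

$$0\le\langle\Delta x,\Delta s\rangle+\varepsilon\|\Delta s\|^2=\langle\Delta p,\Delta s\rangle\le-\varepsilon\|\Delta p\|^2.$$

Thus $\Delta p=0$, and hence $\Delta s=\Delta x=0$. The rank condition gives $\Delta y=0$.

In Case II, split $\Delta=(\Theta_\varepsilon')^{-1}(0,\Delta p)+(\Theta_\varepsilon')^{-1}(g,0)$. Lemma 2 gives $\|\Delta s\|\le(\|\Delta p\|+\Gamma\|g\|)/\varepsilon$. Therefore

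$$(\rho-1/\varepsilon)\|\Delta p\|\le\|h\|+\Gamma\|g\|/\varepsilon,$$

and so $\|\Delta p\|\le\|h\|+\Gamma\|g\|$. Lemma 2 now yields $\|\Delta\|\le3\Gamma^2\|(g,h)\|/\varepsilon$. The level sets are bounded by Hadamard's theorem. ∎

## III. A Proximal Smoothing Newton Method

Each iteration first tries a smoothing Newton step with a nonmonotone acceptance test. If the test fails, Newton's method is applied to a succession of systems (7).

**Algorithm 1.**

*Step 0.* Choose $\theta,\beta_{\min}\in(0,1)$, an integer $q\ge0$, and any $v^0=(\varepsilon_0,z^0)$ with $\varepsilon_0>0$. Let $e_0=(1,0,\dots,0)^T$ and $k=0$.

*Step 1.* Put $\Upsilon_k=\max\{\|M(v^i)\|:\max\{0,k-q\}\le i\le k\}$. If $M'(v^k)$ is singular, go to Step 3. Otherwise solve

$$M'(v^k)\Delta v=-M(v^k)+\min\{1,\|M(v^k)\|^2\}\,e_0.\tag{8}$$

*Step 2.* Look for the largest $\beta\in\{1,\frac12,\frac14,\dots\}$ such that $\beta\ge\beta_{\min}$ and

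$$\|M(v^k+\beta\Delta v)\|\le\theta\Upsilon_k,\qquad\beta\|\Delta v\|\le\sqrt{\Upsilon_k}.\tag{9}$$

If there is one, set $v^{k+1}=v^k+\beta\Delta v$ and go to Step 4.

*Step 3.* Set $\varepsilon_{k+1}=\min\{1,\theta\Upsilon_k/9\}$. Let $z^{k+1}$ be the output of Procedure 1 with $\varepsilon=\varepsilon_{k+1}$ and $\zeta^0=z^k$.

*Step 4.* Increase $k$ by one and go to Step 1.

**Procedure 1.** Let $p^j$ denote the value of $x+\varepsilon s$ at $\zeta^j$. For $j=0,1,\dots$ perform the following steps.

*Step P1.* Let $H_j$ be (7) with $\hat p=p^j$. Starting from $z=\zeta^j$, repeat

$$z\leftarrow z-\beta H_j'(z)^{-1}H_j(z)$$

until $\|H_j(z)\|\le\delta_j:=\varepsilon^3/(j+1)$. Here $\beta$ is the largest number in $\{1,\frac12,\dots\}$ for which the new residual is at most $(1-\beta/2)\|H_j(z)\|$. Call the result $\zeta^{j+1}$.

*Step P2.* If $\rho\|p^{j+1}-p^j\|\le\varepsilon$, return $\zeta^{j+1}$.

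**Remark 1.** We call one execution of Step P1 a subproblem. In Case I, a call of Procedure 1 has just one subproblem. In Case II, $\|M\|$ may increase over many consecutive subproblems, which allows the method to leave a local minimum of the residual.

**Theorem 2.** In both cases, every Newton step and line search in Procedure 1 is well defined, and the following statements hold.

1) In Case II every subproblem is finite. In Case I, either the subproblem is finite or its Newton iterates tend to infinity.
2) An output $z$ of Procedure 1 satisfies $\|G(z)\|\le\varepsilon$, $\|r-\sigma(p)\|\le2\varepsilon$ and $\|M(\varepsilon,z)\|\le9\varepsilon$.
3) For all generated indices, $\varepsilon_k>0$ and

$$\Upsilon_{k+1}\le\Upsilon_k,\qquad\Upsilon_{k+q+1}\le\theta\Upsilon_k.\tag{10}$$

*Proof.* By Theorem 1, the direction $d=-H_j'(z)^{-1}H_j(z)$ exists and is continuous in $z$. We have $H_j(z+\beta d)=(1-\beta)H_j(z)+o(\beta)$, uniformly on compact sets. Hence the accepted step lengths are bounded away from zero on each set $\{\|z\|\le R,\ \|H_j(z)\|\ge\delta_j\}$.

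The residual never increases, and each visit to such a set reduces it by a fixed factor. So each such set is visited only finitely often. With the bounded level sets in Case II, this proves 1).

Part 2) follows from the two stopping tests and Lemma 1.

For 3), Step 2 gives $\varepsilon_{k+1}=(1-\beta)\varepsilon_k+\beta\min\{1,\|M(v^k)\|^2\}>0$, and Step 3 also gives a positive value. By (9) and part 2), both steps ensure $\|M(v^{k+1})\|\le\theta\Upsilon_k$. This implies (10). ∎

## IV. Convergence Properties

The usual analysis of proximal methods uses the distance to a solution as a Lyapunov function. That is not available here, and the following theorem supplies a substitute.

**Theorem 3.** Let $\Phi:R^n\to R^n$ be any $C^1$ map with bounded Jacobian. Suppose there are $\mu>0$ and $\kappa\ge0$ such that $\chi\ge\mu$ and $|\omega|\le\kappa\chi$ at every point and for every plane. Then there are a $C^1$ function $V$ and a continuous field of skew-symmetric matrices $Q$ such that

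$$\nabla V(p)=(I-Q(p))\Phi(p),\qquad\|Q(p)\|\le\kappa.\tag{11}$$

*Proof.* For $n=1$, take $Q=0$ and a primitive of $\Phi$. Let $n\ge2$.

The flow $\psi_t$ of $\dot p=-\Phi(p)$ is globally defined and $C^1$. Its Jacobian $J_t(p)$ is invertible and satisfies

$$\partial_tJ_t=-\Phi'(\psi_t)J_t,\qquad\Phi(\psi_t(p))=J_t(p)\Phi(p).\tag{12}$$

Define the skew-symmetric matrices

$$K_t(p)=J_t^T\big(\Phi'-\Phi'^T\big)(\psi_t(p))\,J_t.$$

*Construction of $Q$.* Fix $p$ and orthonormal vectors $a,b$. Let $Y=J_t[a,b]$, and let $A(t)=\sqrt{\det(Y^TY)}$ be the area spanned by its columns. Let $\chi(t)$ and $\omega(t)$ refer to the point $\psi_t(p)$ and the range of $Y$. By Jacobi's formula,

$$A'(t)=-\operatorname{tr}\big((Y^TY)^{-1}Y^T\Phi'(\psi_t)Y\big)A(t)=-\chi(t)A(t).$$

Since $A(0)=1$, we get $A(t)\le e^{-\mu t}$. A skew-symmetric form on a plane is a multiple of the area form, so

$$|\langle K_ta,b\rangle|=|\omega(t)|A(t)\le\min\big\{-\kappa A'(t),\ 2e^{-\mu t}\sup\|\Phi'\|\big\}.\tag{13}$$

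The norm of a skew-symmetric matrix $K$ is the maximum of $|\langle Ka,b\rangle|$ over orthonormal pairs. By the second bound in (13), $Q_\tau=\int_0^\tau K_t\,dt$ converges uniformly, as $\tau\to\infty$, to a continuous skew-symmetric field $Q$. By the first bound, $\|Q\|\le\kappa$.

*An identity.* Put $U_t(p)=J_t^T\Phi(\psi_t(p))$. By (12),

$$\partial_tU_t=-J_t^T(\Phi'+\Phi'^T)(\psi_t)\,\Phi(\psi_t)=-\nabla_p\|\Phi(\psi_t(p))\|^2-K_t\Phi(p).$$

Integrating, and writing $E_\tau(p)=\int_0^\tau\|\Phi(\psi_t(p))\|^2dt$, we obtain

$$(I-Q_\tau)\Phi=\nabla E_\tau+U_\tau.\tag{14}$$

*Vanishing circulation.* Let $\Sigma$ be a triangle, and let $a,b$ be an oriented orthonormal basis of its plane. Then

$$\oint_{\partial\Sigma}U_\tau\cdot dp=\int_\Sigma\langle K_\tau a,b\rangle.\tag{15}$$

If $\psi_\tau$ is $C^2$, this is Green's formula, because the second derivatives of $\psi_\tau$ cancel in the curl of $U_\tau$. Both sides involve only $\psi_\tau$ and its first derivatives, so (15) extends to $C^1$ maps by mollifying $\psi_\tau$.

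By (13), the right side of (15) tends to zero as $\tau\to\infty$. The gradient in (14) has zero circulation. Hence the continuous field $(I-Q)\Phi$ has zero circulation around every triangle. Its line integral along the segment $[0,p]$ defines a $C^1$ function $V$ satisfying (11). ∎

By Lemma 3, Theorem 3 applies to our field $\Phi$ with $\kappa=1/\varepsilon$. The resulting potential decreases along Procedure 1.

**Lemma 4.** In Case II, put $d^j=p^{j+1}-p^j$ and $e^j=\Phi(p^{j+1})+\rho d^j$. Then

$$\|e^j\|\le2\Gamma\varepsilon^2/(j+1).\tag{16}$$

If $j+1\ge16\Gamma$ and the test in Step P2 fails, then

$$V(p^{j+1})\le V(p^j)-\varepsilon^4/48.\tag{17}$$

*Proof.* Since $\|G(\zeta^{j+1})\|\le\delta_j$, Lemma 2 shows that the $s$-component of $\zeta^{j+1}$ is within $\Gamma\delta_j/\varepsilon$ of $S(p^{j+1})$. Thus $\|e^j\|\le(1+\Gamma/\varepsilon)\delta_j$, which gives (16).

For $\xi\in[p^j,p^{j+1}]$, Lemma 3 gives

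$$\Phi(\xi)=-\rho d^j+e(\xi),\qquad\|e(\xi)\|\le\|e^j\|+3\|d^j\|/\varepsilon.$$

Also $\langle Q(\xi)d^j,d^j\rangle=0$ and $\|I-Q(\xi)\|\le2/\varepsilon$. Therefore

$$\langle\nabla V(\xi),d^j\rangle\le-\rho\|d^j\|^2+\frac6{\varepsilon^2}\|d^j\|^2+\frac{4\Gamma\varepsilon}{j+1}\|d^j\|.$$

The second term equals $\frac\rho2\|d^j\|^2$. If $j+1\ge16\Gamma$ and $\rho\|d^j\|>\varepsilon$, the third term is at most $\frac\rho4\|d^j\|^2$. Integrating along the segment shows that $V$ decreases by at least

$$\tfrac\rho4\|d^j\|^2\ge\frac{\varepsilon^2}{4\rho}=\frac{\varepsilon^4}{48}.\qquad∎$$

We can now prove the main result.

**Theorem 4.** In Case I or Case II, and for every starting point, exactly one of the following occurs.

1) Every call of Procedure 1 returns. Then $\|M(v^k)\|\to0$ R-linearly, and every accumulation point of $\{z^k\}$ solves (1).
2) Some call does not return. Then its Newton iterates in Case I, or its points $\zeta^j$ in Case II, tend to infinity.

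If Assumption 3 holds in Case II, then alternative 1) occurs and $\{z^k\}$ is bounded. In particular, (1) is solvable and the distance from $z^k$ to its solution set tends to zero.

*Proof.* If every call returns, then 1) follows from (10), Lemma 1 and continuity.

Suppose that a call does not return. In Case I, apply Theorem 2. In Case II every subproblem is finite, so (17) gives $V(p^j)\to-\infty$. Since $V$ is continuous on $R^n$, we have $\|p^j\|\to\infty$, and hence $\|\zeta^j\|\to\infty$.

Now let Assumption 3 hold in Case II. Let $\nu$ be the smallest entry of $(\bar x,\bar s)$, and put

$$R=\nu^{-1}\big(c+\langle\bar x,\bar s\rangle+\|\bar x\|^2+\|\bar s\|^2+\|w\|_1+n+5\Gamma^2\big).$$

We claim that, for all $\varepsilon\in(0,1]$, all $p$, and all $e$ with $\|e\|\le3\Gamma\varepsilon$,

$$\langle\Phi(p)-e,p-\bar x\rangle\ge\nu\big(\|u(p)\|+\|\sigma(p)\|-R\big).\tag{18}$$

To see this, let $(x,s,y)=\Theta_\varepsilon^{-1}(0,p)$. Since $p=x+\varepsilon s=u-\varepsilon\sigma$,

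$$\langle\Phi(p),p-\bar x\rangle=\langle s,x-\bar x\rangle+\varepsilon(\|s\|^2+\|\sigma\|^2)+\varepsilon\langle p,p-\bar x\rangle+\langle\sigma,\bar x\rangle-\langle\sigma,u\rangle.$$

From $x=u-\varepsilon(s+\sigma)$ and $u>0$ we get $\frac14\|x_-\|^2\le\frac\varepsilon2(\|s\|^2+\|\sigma\|^2)$. Assumption 3 and Young's inequality then give

$$\langle s,x-\bar x\rangle+\varepsilon(\|s\|^2+\|\sigma\|^2)\ge\langle\bar s,u\rangle-c-\langle\bar x,\bar s\rangle-\|\bar s\|^2.$$

Young's inequality also gives

$$\varepsilon\langle p,p-\bar x\rangle-\langle e,p-\bar x\rangle\ge-\frac\varepsilon2\|\bar x\|^2-\frac{\|e\|^2}{2\varepsilon}\ge-\|\bar x\|^2-5\Gamma^2.$$

Finally, $\langle\sigma,u\rangle\le\|w\|_1+n$ and $\langle\bar s,u\rangle+\langle\bar x,\sigma\rangle\ge\nu(\|u\|+\|\sigma\|)$. Together these estimates prove (18).

Note that $\|p\|\le\|u\|+\|\sigma\|$. If $\|p^{j+1}\|>R$, then (18) with $e=e^j$ gives $\langle d^j,p^{j+1}-\bar x\rangle<0$, and so $\|p^{j+1}-\bar x\|\le\|p^j-\bar x\|$. Consequently,

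$$\|p^j-\bar x\|\le\max\{\|p^0-\bar x\|,\ R+\|\bar x\|\}\quad\text{for all }j.\tag{19}$$

This rules out $\|p^j\|\to\infty$, so every call returns.

At an output $z$, (16) and Step P2 give $\|\Phi(p)\|\le3\Gamma\varepsilon$. Taking $e=\Phi(p)$ in (18) yields $\|p\|\le R$ and $\|\sigma(p)\|\le R$. By Theorem 2 and (3),

$$\|s\|\le2R+2,\qquad\|x\|\le3R+2,\qquad\|G(z)\|\le1.$$

Since $\|z-z^0\|\le\Gamma\|\Theta_1(z)-\Theta_1(z^0)\|$, the outputs lie in a bounded set independent of $\varepsilon$. By (9) and (10), the steps accepted in Step 2 have total length at most $\sum_k\sqrt{\Upsilon_k}<\infty$. Hence $\{z^k\}$ is bounded. ∎

The local rate is retained under the same kind of hypothesis as in [3]. The argument is that of [6].

**Theorem 5.** In alternative 1) of Theorem 4, let $v^*=(0,z^*)$ be an accumulation point of $\{v^k\}$. Suppose that $G'$ is Lipschitz near $z^*$ and that every matrix in Clarke's generalized Jacobian $\partial M(v^*)$ is nonsingular. Then the whole sequence converges to $v^*$ Q-quadratically, and Procedure 1 is called only finitely often.

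*Proof.* Near $v^*$, the map $M$ is composed of Euclidean norms and maps with Lipschitz derivatives. Such compositions are strongly semismooth [19, Section 7.4]. Thus, for $v$ near $v^*$ with $\varepsilon>0$,

$$M(v)=M'(v)(v-v^*)+O(\|v-v^*\|^2).$$

By upper semicontinuity of $\partial M$, the inverses $M'(v)^{-1}$ exist and are uniformly bounded there. Hence $\|M(v)\|$ and $\|v-v^*\|$ are of the same order. For $v^k$ near $v^*$, equation (8) gives

$$\|v^k+\Delta v-v^*\|=O(\|v^k-v^*\|^2).$$

It follows that $\|\Delta v\|=O(\|M(v^k)\|)$ and $\|M(v^k+\Delta v)\|=O(\|M(v^k)\|^2)$. Since $\Upsilon_k\ge\|M(v^k)\|$, the step $\beta=1$ satisfies (9) in a small ball about $v^*$, and it at least halves the distance to $v^*$. Some iterate enters this ball, and induction completes the proof. ∎

The bound on $Q$ also gives a global iteration bound.

**Theorem 6.** Let Assumption 3 hold in Case II, and let $\eta\in(0,1)$. Algorithm 1 reaches $\|M(v^k)\|\le\eta$ within $O(1+\log(1/\eta))$ outer iterations and $O(\eta^{-6})$ subproblems. If $G'$ is globally Lipschitz, it solves $O(\eta^{-12})$ linear systems in total.

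For fixed $\theta$ and $q$, the implied constants are bounded by a polynomial in

$$n,\ \|w\|_1,\ \gamma,\ c,\ \|\bar x\|,\ \|\bar s\|,\ 1/\nu,\ \|v^0\|,\ \|G(z^0)\|,$$

and, for the last bound, the Lipschitz constant of $G'$. These quantities refer to the scaled problem.

*Proof.* The first bound follows from (10).

By (19) and the proof of Theorem 4, all $z^k$ and all $p^j$ lie in balls whose radii are polynomially bounded in the listed quantities. Consider one call of Procedure 1. Its output has $\|\Phi(p)\|\le3\Gamma\varepsilon$, and $\|\Phi'\|\le3/\varepsilon$. Thus $\|\Phi\|=O(\varepsilon^{-1})$ on the ball containing the $p^j$. By (11), the oscillation of $V$ on that ball is $O(\varepsilon^{-2})$. By (17), the call has $O(\varepsilon^{-6})$ subproblems.

Now let $G'$ be Lipschitz. By Lemma 1, $H_j'$ has Lipschitz constant $O(\varepsilon^{-5/2})$. By Theorem 1, the Newton direction $d$ satisfies

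$$\|H_j(z+\beta d)\|\le(1-\beta)\|H_j(z)\|+\Lambda\beta^2\|H_j(z)\|^2,\qquad\Lambda=O(\varepsilon^{-9/2}).$$

So the accepted step length is either $1$ or at least $1/(4\Lambda\|H_j(z)\|)$. Each step therefore halves the residual or lowers it by at least $1/(8\Lambda)$.

The initial residual $\|H_j(\zeta^j)\|$ is $O(\varepsilon^{-1})$. For $j=0$ this follows from the bounds on $z^k$ and $G(z^k)$ and the formula for $\sigma$. For $j\ge1$ it follows from the bound on $\Phi(p^j)$ and the proof of (16). Hence each subproblem takes $O(\varepsilon^{-11/2})$ Newton steps, and the call takes $O(\varepsilon^{-12})$.

Before the target is reached, $\Upsilon_k>\eta$, and each call has $\varepsilon^{-1}\le1+9/(\theta\Upsilon_k)$. By (10), the sum of $\Upsilon_k^{-a}$ over these indices is $O(\eta^{-a})$ for $a=6$ and $a=12$. Summing over the calls proves the theorem. ∎

## V. Examples

The following analytic examples illustrate the assumptions. They are written before the scaling to $\ell=1/4$. We report no numerical experiments.

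**Example 1.** Let $G=F(x)-s$ with $F\in C^1$. The maps $F$ satisfying Assumption 2 form a convex cone that contains the monotone maps. It also contains the following two families.

- $F=F_0+E$, where $F_0$ is strongly monotone with modulus $\mu$ and the two largest singular values of $E'(x)$ sum to at most $2\mu$.
- For $n=2$, $F=F_0+(\partial_2h,-\partial_1h)$, where $F_0$ is monotone and $h$ is any $C^2$ function with bounded Hessian.

In both families the negative direction can vary with $x$.

**Example 2.** Let $G=(F(x)+A^Ty-s,\ Ax-b)$, where $A$ has full row rank and $F'$ is bounded. Parts (a) and (b) of Assumption 2 hold. Part (c) asks that $F'(x)$ have nonnegative trace on each plane in $\ker A$.

Suppose that $\{x\ge0:Ax=b\}$ is bounded and contains a point $\bar x>0$. Then Assumption 3 holds for any $\bar s>0$. Indeed, on $G=0$ we have, for some constant $C$,

$$\langle x-\bar x,s-\bar s\rangle=\langle x-\bar x,F(x)-\bar s\rangle\ge-C(1+\|x\|^2),\qquad\|x\|\le C(1+\|x_-\|).$$

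**Example 3.** Let $n\ge2$, $G=F(x)-s$, $w=(w_1,1,\dots,1)$, and

$$F_1(x)=x_1^2-6x_1+11+\min\{x_1,0\}^3,\qquad F_i(x)=7x_i\quad(i\ge2).$$

Since $\partial_1F_1\ge-7$, Assumption 2 holds. Assumption 3 holds with $\bar x=\bar s=(1,\dots,1)$. For $x_1>0$,

$$x_1F_1(x)=6+(x_1-1)(x_1-2)(x_1-3).\tag{20}$$

For $w_1=6$ there are exactly three solutions, with $x_1=1,2,3$, and all are nonsingular. The determinant of $M'$ has opposite signs near the first two, so $M'$ is singular somewhere in $\{\varepsilon>0\}$. The map $F$ is not $P_0$, because $\partial_1F_1<0$ for $0<x_1<3$. The first component of $F(x)-w/x$ is positive for $1<x_1<2$ and negative for $2<x_1<3$. Hence no $x^*$ satisfies the Minty condition $\langle F(x)-w/x,\,x-x^*\rangle\ge0$ for all $x>0$.

Next let $w_c=6+2/(3\sqrt3)$, the local maximum value of (20). For $w_1=w_c$, the map $M$ has an isolated zero with $x_1=2-1/\sqrt3$. Take a small closed ball about this zero. For $w_1$ slightly larger than $w_c$, the ball contains no zero, but by continuity $\|M\|$ still attains its minimum over the ball in the interior. So the residual has a local minimizer that is not a solution.

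For both choices of $w_1$, all solutions are nonsingular. By Theorems 4 and 5, Algorithm 1 converges from every starting point, with a quadratic local rate.

**Remark 2.** Suppose the zero in (4) is replaced by any fixed negative number. After scaling, every $G=F(x)-s$ with bounded $F'$ satisfies the resulting condition, so no structure remains.

## VI. Conclusions

For a smoothing Newton method with a proximal safeguard, the monotonicity hypothesis of [3] can be replaced by its average over planes, provided that the form has a known lower bound and the rank conditions are uniform. Under an additional coercivity condition the iterates are bounded and the number of subproblems is polynomially bounded. This holds although the problem may be neither $P_0$ nor of Minty type. The reason is that area contraction produces a potential which the proximal steps decrease.

The parameter $\rho=12/\varepsilon^2$ and the exponents in Theorem 6 are worst-case values, and we do not claim that they are optimal or practical. Convergence of the whole sequence is proved only under the hypotheses of Theorem 5.
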